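\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem*{informal}{Result}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\nrm}[1]{\left\|#1\right\|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ip}[2]{\langle#1|#2\rangle}

\title{Optimal quantum tomography with three layers\\ of state-preparation unitaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a unitary $U$ prepare a purification of a $d$-dimensional state of rank at most $r$. We show that $O(dr/\eps)$ applications of $U$ and $U^\dagger$ give an estimate with trace-norm error $\eps$, even when they are made in only three parallel layers: first $U$, then $U^\dagger$, then $U$. For $\eps$ below a constant, no algorithm of any depth uses fewer applications, up to a constant factor. In the algorithm of van Apeldoorn, Cornelissen, Gily\'en and Nannicini, the depth is almost as large as the total number of applications. Their bound for estimating many expectation values can also be met in three layers. Operations between the layers are unrestricted and are not counted.

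We also determine what can be done with less. Two layers estimate one expectation value to additive error $\eps$ with $O(1/\eps)$ applications. For tomography, however, an algorithm that never applies $U$, $U^\dagger$ and $U$ in this order needs $\Omega(\min\{(dr)^{3/2}/\eps,\,dr/\eps^2\})$ applications, however deep it is. This holds when $\eps$ is below a constant and the purifying register has dimension at least $(d/\eps)^7$. Two layers attain this bound.
\end{abstract}

\section{Introduction}

A quantum state that comes out of a circuit can be learned faster than one that is merely handed to us, because the circuit can be run backwards. Van Apeldoorn, Cornelissen, Gily\'en and Nannicini~\cite{vACGN} made this precise. They assume a unitary $U$ that prepares a purification of a rank-$r$ state $\rho\in\C^{d\times d}$, and they estimate $\rho$ in trace norm with $\widetilde O(dr/\eps)$ queries to $U$ and $U^\dagger$. From copies alone the cost is $\Theta(dr/\eps^2)$.

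The two methods use their resources very differently. Copies can all be prepared at the same time. The algorithm of~\cite{vACGN} instead alternates $U$ and $U^\dagger$ about $dr/\eps$ times on one register. If $U$ is a linear-system solver or a ground-state preparation, the user has to wait for that many consecutive runs of an expensive circuit.

In this paper we ask how much of this alternation the speed-up needs. The answer is that $U$, $U^\dagger$, $U$ is enough, and that this pattern cannot be avoided.

\paragraph{Related work.}
Amplitude estimation~\cite{BHMT} finds one expectation value with $O(1/\eps)$ sequential queries. Its extensions to distributions~\cite{vA}, to many observables~\cite{Huggins} and to mixed states~\cite{vACGN} use long sequential runs to build the phase needed by Jordan's gradient algorithm~\cite{Jordan}.

One way to reduce depth is to average short independent runs. This gives up part of the speed-up, and at constant depth all of it~\cite{GKLPZ}; see also~\cite{AGK}. The closest work to ours is that of Oshio, Wada and Yamamoto~\cite{OWY}. They connect the runs by a GHZ state and use quantum signal processing, and so estimate one amplitude with logarithmic depth and nearly $O(1/\eps)$ queries. We keep their idea of collecting phases in parallel. We know of no earlier algorithm with constant query depth and $1/\eps$ scaling whose cost is independent of the dimension on which $U$ acts.

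Some use of the inverse is necessary. Tang and Wright~\cite{TW} showed that in large dimension amplitude estimation without $U^\dagger$ costs $\Omega(1/\eps^2)$. Goldin~\cite{Goldin} obtained $\Omega(dr/\eps^2)$ for tomography from forward queries with a large purifying register. If $U$ acts on only $N$ dimensions, then forward queries can learn $U\ket0$ at cost $O(N^{3/2}/\eps)$~\cite{Chen}, and parallel queries can learn all of $U$ at cost $O(N^2/\eps)$~\cite{HLY}. In our setting $N$ includes the purifying register and is not bounded in terms of $d$.

\paragraph{Our results.}
A \emph{layer} is a set of queries made simultaneously on different registers. Our main algorithm estimates any list of observables $E_1,\dots,E_m$. Its cost is governed by the size $w$ of a Gaussian combination of them, defined by $w^2=\E\|\sum_jg_jE_j\|^2$.

\begin{informal}[Theorem~\ref{thm:three}, informal]
With $O(1+w/(\delta\sigma))$ queries in three layers $U,U^\dagger,U$, one can output the numbers $\Tr(\rho E_j)$ with independent $\mathcal N(0,\sigma^2)$ noise added, up to total variation distance $\delta$.
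\end{informal}

Since $w^2=O(\|\sum_jE_j^2\|\log 2d)$, this meets the bound of~\cite{vACGN} for multiple expectation values. Independent Gaussian errors are also exactly what is needed to pass from matrix entries to the operator norm.

\begin{informal}[Corollary~\ref{cor:tomo}, informal]
A state of rank at most $r$ can be estimated to Schatten $q$-norm error $\eps$, with constant success probability, by $O(dr^{1/q}/\eps)$ queries in three layers.
\end{informal}

No logarithmic factor is hidden here, and for the trace norm and small $\eps$ the bound is optimal among all algorithms. For a single observable the third layer can be dropped.

\begin{informal}[Theorems~\ref{thm:one} and~\ref{thm:twotomo}, informal]
In two layers $U,U^\dagger$, one expectation value of an observable of norm at most $1$ can be estimated to additive error $\eps$ with $O(1/\eps)$ queries. Trace-norm tomography can be done with $O((dr)^{3/2}/\eps)$ queries.
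\end{informal}

Call an algorithm \emph{reflection-free} if it has no three layers that contain $U$, $U^\dagger$ and $U$ in this order. This includes every two-layer algorithm, and every algorithm that changes the direction of its queries only once, whatever its depth.

\begin{informal}[Theorem~\ref{thm:lower}, informal]
Let $\eps$ be below a constant, and let the purifying register have dimension at least $(d/\eps)^7$. Reflection-free algorithms need $\Omega(\min\{(dr)^{3/2}/\eps,dr/\eps^2\})$ queries for trace-norm tomography. For a worst-case list of $m\ge2$ observables of norm at most $1$, they need $\Omega(\min\{m/\eps,1/\eps^2\})$ queries.
\end{informal}

So without the pattern $U,U^\dagger,U$, the best one can do in the worst case is to take copies or to estimate observables one at a time. Table~\ref{tab} summarizes the situation.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
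\begin{tabular}{||l|c|c|c||}
\hline
 & One observable & $m$ observables & Rank $r$, trace norm\\
\hline\hline
$U$ only (known) & $\frac1{\eps^2}$ & $\frac1{\eps^2}$ & $\frac{dr}{\eps^2}$\\
\hline
$U,U^\dagger$; any reflection-free algorithm & $\frac1\eps$ & $\min\{\frac m\eps,\frac1{\eps^2}\}$ & $\min\{\frac{(dr)^{3/2}}\eps,\frac{dr}{\eps^2}\}$\\
\hline
$U,U^\dagger,U$; any algorithm & $\frac1\eps$ & $\min\{\frac{\sqrt m}\eps,\frac1{\eps^2}\}$ & $\frac{dr}\eps$\\
\hline
\end{tabular}
\caption{Worst-case query complexity for small $\eps$, constant failure probability and a large purifying register. In the last two rows, the upper bounds hold for the stated parallel layers and the lower bounds for the whole stated class. The middle column is tight up to logarithmic factors in $m$ and $d$, and the others up to constants. Upper bounds of order $1/\eps^2$ use only copies~\cite{OW,GPSTW}. The first-row lower bounds are from~\cite{TW,Goldin}, and $\Omega(1/\eps)$ is from~\cite{NW}.}
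\label{tab}
\end{table}

The three-layer algorithm rests on a short identity. One reflection about the prepared state, placed between two equal rotations, multiplies that state by $e^{i\theta}$. Here $\theta$ is an expectation value of our choice, and the state is damaged with probability $O(\theta^2)$. So $n$ copies give the phase $e^{in\theta}$ almost without damage when $|\theta|\ll1/\sqrt n$. That is the accuracy that copies alone can provide. We therefore subtract a coarse estimate, obtained from other copies in the first layer, and measure the remainder at scale $1/n$.

Two limitations should be stated. First, we count queries and layers only. The algorithms keep a number of registers proportional to the number of queries, and we prove no gate bounds. Second, the errors are additive. Telling probability $0$ from probability $\eps$ in $\ell$ layers takes $\Omega(1/(\ell\eps))$ queries~\cite{Zalka}, so amplitude amplification cannot be parallelized in the same way.

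\section{Preliminaries}

\subsection{Notation and computational model}
We write $\nrm{\cdot}_q$ for the Schatten $q$-norm of a matrix or the $\ell_q$-norm of a vector. Without a subscript, we mean the operator norm or the Euclidean norm. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

The input is a unitary $U$ on $\C^d\otimes\C^s$ with $U\ket0=\ket\psi$, where the reduced state of $\ket\psi$ on $\C^d$ is $\rho$. The dimension $s$ is known. An algorithm has to succeed for every such $U$. None of our upper bounds depends on $s$.

\begin{definition}
A \emph{query} is an application of $U$ or $U^\dagger$, possibly controlled. A \emph{layer} is a collection of queries on disjoint target registers. An algorithm consists of a fixed sequence of layers, separated by arbitrary operations that do not depend on $U$. It is \emph{reflection-free} if there are no indices $i<j<l$ such that layers $i$ and $l$ contain $U$ and layer $j$ contains $U^\dagger$.
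\end{definition}

Measurements and classical adaptivity are allowed between layers. Controlled queries let an algorithm skip any query. Our algorithms use controlled queries only in Corollary~\ref{cor:tomo}(iii), while our lower bounds allow them throughout. Independent repetitions can share the same layers. Hence the usual median trick reduces the failure probability to $\delta$ at a cost of a factor $O(\log(1/\delta))$ in queries and no extra layers.

\subsection{Dilations and Gaussian matrices}
For a Hermitian $H$ on $\C^d$ with $\nrm H\le1$, we add one qubit and define
\begin{equation}\label{eq:dil}
\widehat H=\begin{pmatrix}H&\sqrt{I-H^2}\\ \sqrt{I-H^2}&-H\end{pmatrix},
\qquad W_H=\frac{I+i\widehat H}{\sqrt2}.
\end{equation}
Then $\widehat H^2=I$, so $W_H$ is unitary and $W_H^2=i\widehat H$. The new qubit starts in $\ket0$, and we regard it as part of $\ket\psi$, with $U$ acting trivially on it. Thus $\bra\psi\widehat H\ket\psi=\Tr(\rho H)$.

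For Hermitian $E_1,\dots,E_m\in\C^{d\times d}$ and independent standard normal variables $g_j$, put
\[
G=\sum_jg_jE_j,\qquad v=\Big\|\sum_jE_j^2\Big\|,\qquad w^2=\E\nrm G^2 .
\]
We have
\begin{equation}\label{eq:vw}
v\le w^2\le2v\ln(2ed).
\end{equation}
The first inequality is Jensen's. The second follows by integrating the tail bound $\Pr[\nrm G\ge t]\le2de^{-t^2/2v}$ of~\cite[Theorem 4.6.1]{Tropp}.

If the $E_j$ form an orthonormal basis of the Hermitian matrices for the trace inner product, we call $G$ a \emph{GUE matrix}. In that case $w^2=O(d)$. Similarly, an $a\times k$ matrix of standard complex Gaussians with $k\le a$ has expected operator norm $O(\sqrt a)$. Both estimates are standard~\cite{Vershynin}.

\section{Estimation with two layers}

\subsection{A single expectation value}
We use a circuit whose failure branch carries only a known sign. This is the mechanism of the gearbox circuits of Wiebe and Kliuchnikov~\cite{WK}, introduced for gate synthesis. A failure does not destroy the control qubit, so many such circuits can act on that qubit at once.

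\begin{lemma}\label{lem:echo}
Let $\nrm H\le1$, $\theta=\Tr(\rho H)$ and $\alpha=2\arctan\theta$. With $n$ parallel uses of $U$ followed by $n$ parallel uses of $U^\dagger$, one can obtain a known integer $K\sim\mathrm{Bin}(n,\frac{1+\theta^2}2)$ and a qubit in the state $(\ket0+e^{iK\alpha}\ket1)/\sqrt2$.
\end{lemma}
\begin{proof}
Prepare $n$ copies of $\ket\psi$ and a control qubit in the state $(\ket0+\ket1)/\sqrt2$. Apply $W_H^\dagger$ to every copy if the control is $0$, and $W_H$ if it is $1$. Then apply $U^\dagger$ to every copy. Writing $\tau=-1$ and $\tau=+1$ for the two cases, each copy is now in the state
\[
\frac{1+i\tau\theta}{\sqrt2}\ket0+\frac{i\tau}{\sqrt2}\,U^\dagger(\widehat H-\theta I)\ket\psi .
\]
The second term is orthogonal to $\ket0$. Measure for each copy whether it is in $\ket0$. A positive answer has probability $(1+\theta^2)/2$ and contributes the phase $e^{i\tau\alpha/2}$. A negative answer contributes the sign $\tau$ and leaves a state that does not depend on $\tau$. Let $K$ be the number of positive answers, and undo the known factor $\tau^{n-K}$.
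\end{proof}

The rest is iterative phase estimation, with the decreasing numbers of repetitions used for example in~\cite{KLY}.

\begin{theorem}\label{thm:one}
Let $\nrm H\le1$ and $\eps,\delta\in(0,\frac12)$. With $O(\log(1/\delta)/\eps)$ queries in two layers $U,U^\dagger$, one can estimate $\Tr(\rho H)$ to additive error $\eps$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Put $h_j=\frac\pi2(\frac34)^j$ and $n_j=\lfloor\pi/(2h_j)\rfloor\ge\pi/(4h_j)$. Let $J$ be the first index with $h_J\le\eps$. For each $j<J$, run Lemma~\ref{lem:echo} with $n=n_j$ a total of $R_j=\lceil C(J-j+\log(1/\delta))\rceil$ times. All runs share the same two layers. The number of queries is $2\sum_jn_jR_j=O(\log(1/\delta)/\eps)$.

We then measure the resulting qubits in stages. At stage $j$ we hold an interval $[\hat\alpha-h_j,\hat\alpha+h_j]$ containing $\alpha$, starting with $\hat\alpha=0$. Measure each qubit of this stage with a $\pm1$-valued observable whose mean is $\sin(K(\alpha-\hat\alpha))$. This is possible because $K$ and $\hat\alpha$ are known.

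We have $K|\alpha-\hat\alpha|\le\pi/2$ and $\E K\ge n_j/2$. So the mean, averaged over $K$, has the sign of $\alpha-\hat\alpha$ and absolute value at least $n_j|\alpha-\hat\alpha|/\pi$. If $|\alpha-\hat\alpha|\ge h_j/2$, this is at least $1/8$. A majority vote then finds the sign except with probability $\delta2^{j-J}$. After a positive vote keep $[\hat\alpha-h_j/2,\hat\alpha+h_j]$, and otherwise keep $[\hat\alpha-h_j,\hat\alpha+h_j/2]$. If $|\alpha-\hat\alpha|<h_j/2$, both choices are correct.

By the union bound, the final interval contains $\alpha$ with probability at least $1-\delta$. Output $\tan(\hat\alpha/2)$, and note that this function is $1$-Lipschitz on $[-\frac\pi2,\frac\pi2]$.
\end{proof}

In particular, $m$ observables of norm at most $1$ can be estimated with $O(m\log(2m)/\eps)$ queries in two layers.

\subsection{Tomography}
For a low-rank state it is enough to estimate $O(dr)$ random observables. We use the small-ball method of Koltchinskii and Mendelson~\cite{KM}, which tolerates a fraction of wrong estimates.

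\begin{theorem}\label{thm:twotomo}
Let $\rho$ have rank at most $r$ and let $\eps\in(0,1)$. With $O((dr)^{3/2}/\eps)$ queries in two layers $U,U^\dagger$, one can estimate $\rho$ to trace-norm error $\eps$ with probability at least $2/3$.
\end{theorem}
\begin{proof}
Let $G_1,\dots,G_M$ be independent GUE matrices, with $M=\lceil Cdr\rceil$. Let $\mathcal D$ be the set of Hermitian $\Delta$ with rank at most $2r$ and $\nrm\Delta_2=1$. Choose a $20$-Lipschitz function $\kappa\colon\R\to[0,1]$ that equals $1$ on $[-\frac1{20},\frac1{20}]$ and $0$ outside $[-\frac1{10},\frac1{10}]$.

Each $\Tr(G_j\Delta)$ is standard normal, so $\E\kappa(\Tr G_j\Delta)\le0.08$. Symmetrization and the contraction principle~\cite{Vershynin} give
\[
\E\sup_{\Delta\in\mathcal D}\frac1M\sum_j\kappa(\Tr G_j\Delta)\le0.08+\frac{40\sqrt{2r}\;\E\nrm{G_1}}{\sqrt M}\le0.1
\]
for large enough $C$. By Markov's inequality we can fix the $G_j$ so that two conditions hold. First, every $\Delta\in\mathcal D$ has $|\Tr G_j\Delta|\le1/20$ for at most $M/4$ indices. Second, at least $0.9M$ of the $G_j$ have norm $O(\sqrt d)$.

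Put $\eta=\eps/(60\sqrt r)$. For each $G_j$ of norm $O(\sqrt d)$, use Theorem~\ref{thm:one} to estimate $\Tr(\rho G_j)$ to error $\eta$ with failure probability $1/100$. This costs $O(M\sqrt d/\eta)=O((dr)^{3/2}/\eps)$ queries. With probability at least $0.9$, at least $0.7M$ of the estimates are accurate.

Output any state $\hat\rho$ of rank at most $r$ that agrees with $0.7M$ of the estimates to within $\eta$. Then $|\Tr G_j(\rho-\hat\rho)|\le2\eta$ for at least $0.4M$ indices. The first condition gives $\nrm{\rho-\hat\rho}_2\le40\eta$, and so $\nrm{\rho-\hat\rho}_1\le40\sqrt{2r}\,\eta\le\eps$.
\end{proof}

\section{Intermezzo: a coarse estimate from copies}

The three-layer algorithm starts from an estimate whose total squared error is at the level of sampling noise. The observables need not commute, so averaging measurement outcomes will not do.

We use the pretty good measurement and the minimax theorem. Grewal, Pelecanos, Spilecki, Tang and Wright~\cite{GPSTW} use this combination for shadow tomography. The factor-two comparison below is a mean-square form of the Barnum--Knill inequality~\cite{BK,MLMW}. We include the proof and claim no novelty for it.

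\begin{lemma}\label{lem:coarse}
For Hermitian $E_1,\dots,E_m$ and $n\ge1$, there is a measurement on $n$ copies, with finitely many outcomes, that outputs a state $\hat\rho$ satisfying
\[
\E\sum_j\big(\Tr E_j(\rho-\hat\rho)\big)^2\le\frac{3v}n\qquad\text{for every state }\rho .
\]
\end{lemma}
\begin{proof}
We may assume $v>0$. Fix a finite net of states and a prior $\pi$ on it. Let $\tau=\sum_\rho\pi(\rho)\rho^{\otimes n}$. On the support of $\tau$, use the measurement with elements $\pi(\hat\rho)\tau^{-1/2}\hat\rho^{\otimes n}\tau^{-1/2}$. The joint distribution of $(\rho,\hat\rho)$ is then symmetric.

For one observable $E$, write $\mu=\Tr(E\rho)$, $\hat\mu=\Tr(E\hat\rho)$ and $X=\E_\pi[\mu\,\rho^{\otimes n}]$. Then
\[
\E(\mu-\hat\mu)^2=2\E\mu^2-2\Tr(\tau^{-1/2}X\tau^{-1/2}X).
\]
Let $\bar E$ be the average of $E$ over the $n$ tensor factors. We have $\Tr(\bar EX)=\E\mu^2$ and $\Tr(\tau\bar E^2)\le\E\mu^2+\E\Tr(\rho E^2)/n$. Expand $\|\tau^{-1/4}X\tau^{-1/4}-\tau^{1/4}\bar E\tau^{1/4}\|_2^2\ge0$, and use the Cauchy--Schwarz bound $\Tr(\tau^{1/2}\bar E\tau^{1/2}\bar E)\le\Tr(\tau\bar E^2)$. This gives
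\[
\Tr(\tau^{-1/2}X\tau^{-1/2}X)\ge2\Tr(\bar EX)-\Tr(\tau\bar E^2)\ge\E\mu^2-\frac{\E\Tr(\rho E^2)}n .
\]
The measurement does not depend on $E$. Summing over $E=E_1,\dots,E_m$ therefore bounds the average loss by $2v/n$.

The average loss is bilinear in the prior and in the measurement with outcomes in the net, and both range over compact convex sets. By the minimax theorem, one measurement has loss at most $2v/n$ at every point of the net. The loss is Lipschitz in $\rho$, with a constant independent of the net and the measurement. So a fine enough net gives $3v/n$ everywhere.
\end{proof}

When the $E_j$ form an orthonormal basis, as in tomography, one may instead use the explicit estimator analyzed by O'Donnell and Wright~\cite{OW}. It has $\E\nrm{\rho-\hat\rho}_2^2=O(d/n)$.

\section{Estimation with three layers}

\subsection{A phase from one reflection}
Lemma~\ref{lem:echo} does not extend to a superposition of many observables, because its failure branch records which observable was used. The third layer lets us rotate that branch back.

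Let $R=2\ket\psi\bra\psi-I=U(2\ket0\bra0-I)U^\dagger$. Combining $R$ with complex phases to read off a mean appears in the sequential algorithm of Kothari and O'Donnell~\cite{KO}. Undoing a rotation before read-out is familiar from echo protocols in metrology~\cite{DBS}.

\begin{lemma}\label{lem:reflect}
Let $\nrm H\le1$, $\theta=\Tr(\rho H)$ and $\ket\chi=W_HRW_H\ket\psi$. For every $n\ge1$,
\[
\nrm{\ket\chi^{\otimes n}-e^{in\theta}\ket\psi^{\otimes n}}^2\le2n\theta^2 .
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:dil},
\[
\ket\chi=2\bra\psi W_H\ket\psi\,W_H\ket\psi-W_H^2\ket\psi
=(1+i\theta)(I+i\widehat H)\ket\psi-i\widehat H\ket\psi
=(1+i\theta)\ket\psi-\theta\widehat H\ket\psi .
\]
Hence $a:=\ip\psi\chi=1+i\theta-\theta^2$. Since $|\theta|\le1$, Taylor's theorem gives $|a-e^{i\theta}|\le\theta^2/2+|\theta|^3/6\le\theta^2$. Since $|a|\le1$, it follows that $|a^n-e^{in\theta}|\le n\theta^2$. The squared distance in the statement is $2-2\operatorname{Re}(e^{-in\theta}a^n)\le2|a^n-e^{in\theta}|$.
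\end{proof}

\subsection{Multiple expectation values}
As in~\cite{Huggins,vACGN}, we imprint a linear phase on an auxiliary register and read its gradient with a Fourier transform~\cite{Jordan}. We give that register a Gaussian wavefunction, so that the ideal error is exactly Gaussian.

\begin{theorem}\label{thm:three}
Let $E_1,\dots,E_m\in\C^{d\times d}$ be Hermitian and not all zero, and let $\mu_j=\Tr(\rho E_j)$. Let $\sigma>0$ and $\delta\in(0,1)$, and put $n=\l⌈3w/(\delta\sigma)\rceil$. There is an algorithm whose output distribution is within total variation distance $\delta$ of $\mathcal N(\mu,\sigma^2I_m)$. It uses a layer of $2n$ queries to $U$, then a layer of $n$ queries to $U^\dagger$, and then a layer of $n$ queries to $U$.
\end{theorem}
\begin{proof}
Put $L=n\sigma\ge3w/\delta$. Call $x\in\R^m$ \emph{good} if $\|\sum_jx_jE_j\|\le L$. We first describe the algorithm with a continuous register.
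\begin{enumerate}
\item Prepare $2n$ copies of $\ket\psi$. This is the first layer.
\item Apply Lemma~\ref{lem:coarse} to $n$ of the copies to get a state $\hat\rho$. Put $\hat\mu_j=\Tr(\hat\rho E_j)$.
\item Prepare the state $\int f(x)\ket x\,dx$, where $f(x)=(2\pi)^{-m/4}e^{-\nrm x^2/4}$. Define
\[
H_x=\frac1{2L}\sum_jx_j(E_j-\hat\mu_jI)
\]
for good $x$, and $H_x=0$ otherwise.
\item To each of the other $n$ copies apply $W_{H_x}$, then $R$, then $W_{H_x}$, with $x$ as a quantum control. The $n$ reflections form the second and third layers.
\item Measure the momentum $p=-i\nabla_x$, and output $\hat\mu+2\sigma p$.
\end{enumerate}
Since $\hat\rho$ is a state, every good $x$ has $|x\cdot\hat\mu|\le L$. So $\nrm{H_x}\le1$, and Step 4 is well defined.

Fix $\hat\rho$, and put $\theta_x=x\cdot(\mu-\hat\mu)/(2L)$ for all $x$. For good $x$ this equals $\Tr(\rho H_x)$. We compare the state after Step 4 with the ideal state
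\[
\int f(x)e^{in\theta_x}\ket x\,dx\otimes\ket\psi^{\otimes n}.
\]
In the ideal state, $p$ has distribution $\mathcal N\big(\frac{\mu-\hat\mu}{2\sigma},\frac14I_m\big)$. The ideal output is therefore exactly $\mathcal N(\mu,\sigma^2I_m)$, whatever $\hat\rho$ is.

The function $f^2$ is the standard normal density. By Lemma~\ref{lem:reflect} and Markov's inequality, the squared distance between the actual and ideal states is at most
\[
2n\,\E_x\theta_x^2+4\Pr[x\text{ is not good}]\le\frac{n\nrm{\mu-\hat\mu}^2}{2L^2}+\frac{4w^2}{L^2}.
\]
Average over $\hat\rho$, using Lemma~\ref{lem:coarse} and $v\le w^2$. The result is at most $5.5\,w^2/L^2<0.64\,\delta^2$. The distance between two unit vectors bounds the total variation distance of any measurement on them. By Jensen's inequality, the output is within $0.8\,\delta$ of the ideal one.

Finally, the register can be made finite-dimensional. Round $H_x$ to a finite net of Hermitian contractions. For a fine enough net this changes the state by less than $0.2\,\delta$, uniformly in $U$. Step 4 is then constant on each of finitely many cells of $\R^m$. So the register stays in the span of the restrictions of $f$ to those cells, and Step 5 defines a measurement on that span.
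\end{proof}

The algorithm never needs $U$ itself. Copies of $\ket\psi$ and one parallel round of reflections about $\ket\psi$ are enough.

\subsection{Tomography and other consequences}

\begin{corollary}\label{cor:tomo}
Let $\eps\in(0,1)$. Each of the following tasks can be solved with probability at least $2/3$ in three layers $U,U^\dagger,U$.
\begin{enumerate}
\item[(i)] For $q\in[1,\infty]$, estimate a state of rank at most $r$ to Schatten $q$-norm error $\eps$, with $O(dr^{1/q}/\eps)$ queries.
\item[(ii)] Estimate all $\Tr(\rho E_j)$ to additive error $\eps$, with $O\big(1+\sqrt{v\log(2d)\log(2m)}/\eps\big)$ queries.
\item[(iii)] If there is no purifying register and $q\in[2,\infty]$, estimate the amplitude vector of $U\ket0$ to $\ell_q$-error $\eps$, with $O\big(d^{1/2+1/q}\sqrt{\min\{q,\log2d\}}/\eps\big)$ controlled queries.
\end{enumerate}
\end{corollary}
\begin{proof}
In each case we apply Theorem~\ref{thm:three} with $\delta=1/10$.

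For (i), take the $E_j$ to be an orthonormal Hermitian basis, so that $w^2=O(d)$. Put $\eta=\eps/(2(2r)^{1/q})$ and $\sigma=\eta/(10w)$. The cost is $O(w^2/\eta)=O(dr^{1/q}/\eps)$. Viewed as a matrix, the ideal output is $\rho+\sigma G$ with $G$ a GUE matrix. With probability at least $0.99$ it is within $\eta$ of $\rho$ in operator norm. Return a nearest state of rank at most $r$ in that norm. Its difference from $\rho$ has rank at most $2r$ and operator norm at most $2\eta$, so its Schatten $q$-norm is at most $\eps$.

For (ii), take $\sigma=c\eps/\sqrt{\log2m}$ and use~\eqref{eq:vw}.

For (iii), one controlled query prepares the conditional sample $(\ket0\ket\psi+\ket1\ket0)/\sqrt2$ of~\cite{vACGN}. On this state the observables $\ket{0,j}\bra{1,0}+\ket{1,0}\bra{0,j}$ and $i\ket{0,j}\bra{1,0}-i\ket{1,0}\bra{0,j}$ have as their expectation values the real and imaginary parts of $\ip j\psi$. For these $2d$ observables $w^2=2d$. A standard Gaussian vector in $\C^d$ has expected $\ell_q$-norm $O(d^{1/q}\sqrt{\min\{q,\log2d\}})$. Choose $\sigma$ to be a small constant times $\eps$ divided by this bound.
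\end{proof}

\section{Lower bounds}

We now show that the three-layer algorithm is optimal, and that reflection-free algorithms cannot match it. Both proofs bound how sharply a polynomial can concentrate.

For reflection-free algorithms there are three steps. We first bound the concentration of one column of a unitary $V$ under polynomials in the entries of $\overline V$ alone. We then hide $V$ inside an oracle whose forward queries reveal only that column. Finally, we remove the remaining dependence on the forward queries.

\subsection{A hard family of states}
Fix $1\le k\le d/2$ and put $D=(d-k)k$. We identify $\C^D$ with the $(d-k)\times k$ matrices. For a unit vector $Z\in\C^D$, let
\[
\ket{\psi_Z}=\frac{\ket\Phi+\ket Z}{\sqrt2}\in\C^d\otimes\C^k
\quad\text{be the vector with coefficient matrix}\quad
\frac1{\sqrt2}\begin{pmatrix}I_k/\sqrt k\\Z\end{pmatrix}.
\]
Here $\ket\Phi$ is the unit vector coming from the upper block. The reduced state $\rho_Z$ has rank $k$, and its lower-left block is $Z/(2\sqrt k)$.

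We say that an algorithm \emph{recovers $Z$ to accuracy $\eta$} if it outputs $\hat Z$ with $\|\hat Z-Z\|_1\le\sqrt k\,\eta$, where $\nrm\cdot_1$ is the trace norm. It must do so with probability at least $2/3$, for every $Z$ and every $U$ that prepares a purification of $\rho_Z$.

\begin{lemma}\label{lem:ball}
For a uniformly random unit vector $Z$, any fixed $\hat Z$, and $\eta\in(0,1)$,
\[
\Pr\big[\|\hat Z-Z\|_1\le\sqrt k\,\eta\big]\le(C\eta)^{2D-1}.
\]
\end{lemma}
\begin{proof}
Let $p$ be this probability. Let $B_1,B_2\subseteq\R^{2D}$ be the unit balls of the trace and Frobenius norms. If $Z$ satisfies the event and $t\in[1-\eta,1]$, then $tZ\in\hat Z+2\eta\sqrt kB_1$, because $\nrm Z_1\le\sqrt k$. These points $tZ$ fill a set of volume at least $p\eta\operatorname{vol}(B_2)$.

Urysohn's inequality~\cite{Pisier} bounds $(\operatorname{vol}K/\operatorname{vol}B_2)^{1/2D}$, for a convex body $K$, by the spherical average of its support function. For $K=\sqrt kB_1$ that average is $\sqrt k\,\E\nrm\Gamma/\E\nrm\Gamma_2=O(1)$, where $\Gamma$ is a Gaussian $(d-k)\times k$ matrix. Hence $p\eta\le(C\eta)^{2D}$, and enlarging $C$ gives the claim.
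\end{proof}

We first treat unrestricted algorithms. The resulting bound $\Omega(dr/\eps)$ is conjectured in the first version of~\cite{vACGN}. We include its short proof so that our optimality statement is self-contained, and do not claim it as new.

In the proofs below we defer all measurements to the end and write sums over the final outcomes $y$. Nothing depends on the number of outcomes.

\begin{proposition}\label{prop:any}
There are $c,\eta_0>0$ such that, for $\eta\le\eta_0$ and $s\ge k+1$, recovering $Z$ to accuracy $\eta$ takes at least $cD/\eta$ queries.
\end{proposition}
\begin{proof}
Embed $\C^k$ in the purifying register so that every $\ket{\psi_Z}$ is orthogonal to $\ket0$. Take
\[
U=I-(\ket0-\ket{\psi_Z})(\bra0-\bra{\psi_Z}).
\]
After $T$ queries, each amplitude is a polynomial of degree at most $2T$ in the real coordinates of $Z$. On the sphere $S^{2D-1}$, such polynomials form a rotation-invariant space of dimension
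\[
K\le2\binom{2T+2D-1}{2D-1}\le\big(C(1+T/D)\big)^{2D-1}.
\]
By invariance, the squared moduli of an orthonormal basis of this space sum to $K$ at every point. By Cauchy--Schwarz, each outcome probability then satisfies $p_y(Z)\le K\,\E p_y$. Summing over $y$ and using Lemma~\ref{lem:ball}, the average success probability is at most $(C\eta(1+T/D))^{2D-1}$. This is below $2/3$ if $\eta$ and $\eta T/D$ are small enough.
\end{proof}

\subsection{Polynomials on the unitary group}
Let $V$ be Haar-random in $\mathrm U(D)$, and let $e_1$ be the first basis vector.

\begin{lemma}\label{lem:poly}
Let $h$ be a polynomial of degree at most $n$ in the entries of $\overline V$. For every unit vector $Z$,
\[
\E\big[|h(V)|^2\,\big|\,Ve_1=Z\big]\le C^D\Big(1+\frac nD\Big)^D\Big(1+\frac n{D^2}\Big)^{D-1}\,\E|h(V)|^2 .
\]
\end{lemma}
\begin{proof}
By conjugating $h$ and translating $V$ on the left, we may assume that $h$ is a polynomial in the entries of $V$ and that $Z=e_1$. The condition then says that $V=1\oplus g$, with $g$ Haar-random in $\mathrm U(D-1)$. For $D=1$, Cauchy--Schwarz gives the factor $n+1$. So assume $D\ge2$. We use Schur orthogonality, the branching rule, Pieri's rule and Weyl's dimension formula~\cite{FH}.

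Write $h(V)=\sum_\lambda\Tr(A_\lambda\pi_\lambda(V))$. Here $\lambda$ ranges over partitions with at most $D$ rows and at most $n$ boxes, and $\pi_\lambda$ is the corresponding irreducible representation, of dimension $d_\lambda$. Then
\[
\E|h|^2=\sum_\lambda\frac{\nrm{A_\lambda}_2^2}{d_\lambda}.
\]
On $\mathrm U(D-1)$, the representation $\pi_\lambda$ splits into one copy of each irreducible representation $\nu$ with $\lambda_1\ge\nu_1\ge\lambda_2\ge\dots\ge\nu_{D-1}\ge\lambda_D$. We write this condition as $\lambda\succ\nu$. Let $d'_\nu$ be the dimension of $\nu$, and let $A_{\lambda\nu}$ be the corresponding diagonal block of $A_\lambda$. By Cauchy--Schwarz,
\begin{equation}\label{eq:restrict}
\E_g|h(1\oplus g)|^2=\sum_\nu\frac1{d'_\nu}\Big\|\sum_{\lambda\succ\nu}A_{\lambda\nu}\Big\|_2^2
\le\Big(\max_\nu\sum_{\lambda\succ\nu,\ |\lambda|\le n}\frac{d_\lambda}{d'_\nu}\Big)\E|h|^2 .
\end{equation}

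Regard $\nu$ as a partition for $\mathrm U(D)$, with dimension $d_\nu$. By Pieri's rule, the $\lambda\succ\nu$ with $|\lambda|=|\nu|+j$ are exactly the constituents of $\pi_\nu\otimes\mathrm{Sym}^j(\C^D)$. Summing dimensions over $j\le n$ gives
\[
\sum_{\lambda\succ\nu,\ |\lambda|\le n}d_\lambda\le d_\nu\binom{n+D}D\le d_\nu\,e^D\Big(1+\frac nD\Big)^D .
\]
By Weyl's formula, the inequality of arithmetic and geometric means, and $|\nu|\le n$,
\[
\frac{d_\nu}{d'_\nu}=\prod_{i=1}^{D-1}\frac{\nu_i+D-i}{D-i}
\le\frac{\big(\frac n{D-1}+\frac D2\big)^{D-1}}{(D-1)!}
\le e^{D-1}\Big(1+\frac{4n}{D^2}\Big)^{D-1}.
\]
Substitute the last two bounds into~\eqref{eq:restrict}.
\end{proof}

Compared with Proposition~\ref{prop:any}, about half of the factors $n/D$ have become $n/D^2$. This is the source of the extra factor $\sqrt D$ in the query complexity.

\subsection{Hiding a unitary from forward queries}
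The amplitudes of a general algorithm depend on both $V$ and $\overline V$, so Lemma~\ref{lem:poly} does not apply to them. For reflection-free algorithms we can confine the dependence on $V$ to its first column.

\begin{lemma}\label{lem:hide}
Suppose a reflection-free algorithm with $T\ge1$ queries recovers $Z$ to accuracy $\eta$, and that $s\ge4000\,kT^3$. Then there are an even integer $n\le T+1$, matrices $\hat Z_y$, and vector-valued functions $f_y(u,V)$ on $\C^D\times\mathrm U(D)$ with the following properties.
\begin{enumerate}
\item[(a)] Each $f_y$ is a polynomial in $u$ and $\overline V$. It is homogeneous of degree $n$ in $u$, and has degree at most $T+1$ in $\overline V$.
\item[(b)] For every unit vector $u$ and every $V$, we have $\sum_y\nrm{f_y(u,V)}^2\le1$.
\item[(c)] For Haar-random $V$ and $Z=Ve_1$,
\[
\E\sum_y\nrm{f_y(Z,V)}^2\,\mathbf 1\big[\|\hat Z_y-Z\|_1\le\sqrt k\,\eta\big]\ge\frac12 .
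\]
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Ordering the queries.} Let $i$ be the first layer that contains $U$. Let $j$ be the first later layer that contains $U^\dagger$. No layer after $j$ contains $U$. Perform the queries one at a time, with the inverse queries first in layer $i$ and last in layer $j$. The algorithm then consists of a run of inverse queries, a run of forward queries, and a final run of inverse queries. If $i$ or $j$ does not exist, the corresponding runs are empty.

\emph{The oracle.} Let $\mathcal K=\C^d\otimes\C^k$, with basis $\ket a$ for $0\le a<dk$. Fix a unitary $H_0$ on $\mathcal K$ with $H_0\ket0=\ket{\psi_{e_1}}$. Put $\widetilde V=(I\oplus V)H_0$, where $V$ acts on the lower block. Then $\widetilde V\ket0=\ket{\psi_Z}$.

Add to the purifying register a \emph{label} in $\{0,\dots,M-1\}$, where $M=4000T^3$. Choose distinct nonzero \emph{secret} labels $b_1,\dots,b_T,c_1,\dots,c_T$ uniformly at random. Let $\Pi$ permute the basis states $(a,\text{label})$ along the cycles
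\begin{gather*}
(a,b_1)\to(a,b_2)\to\dots\to(a,b_T)\to(a,b_1)\qquad\text{for each }a\ne0,\\
(0,0)\to(0,b_1)\to\dots\to(0,b_T)\to(0,c_T)\to\dots\to(0,c_1)\to(0,0),
\end{gather*}
and fix all other basis states. The oracle $U$ applies $\Pi$, and then applies $\widetilde V$ if the label is $b_1$. It is the identity on any unused dimensions. Since $U\ket{0,0}=\ket{\psi_Z}\ket{b_1}$, it is a valid input.

\emph{A hybrid argument.} We use the method of~\cite{BBBV}. Say that label $0$ is \emph{revealed} at the start. The $t$-th query of the first run reveals $c_t$, and the $t$-th query of the second run reveals $b_t$. In these two runs, replace each $U^{\pm1}$ by the operator that acts
\begin{itemize}
\item as $U^{\pm1}$ on states whose label was revealed earlier,
\item as zero on states with the label now being revealed, and
\item as the identity on all other states.
\end{itemize}
The third run is left unchanged.

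The cycles show that $U^{\pm1}$ maps states with previously revealed labels to states with labels revealed up to and including the current query. It does so in a way that depends on no other secret label. Therefore each replacement is a contraction. Moreover, the modified state before a query in these runs depends only on $V$ and on the labels revealed so far.

A replacement differs from the true query only on secret labels that were not revealed earlier. Conditioned on $V$ and the revealed labels, any other label is secret with probability at most $2T/(M-1-T)$. Telescoping over the queries, the expected distance between the true and modified final states is at most
\[
2T\sqrt{\frac{2T}{M-1-T}}\le\frac1{20}.
\]
So the successful part of the modified final state has expected squared norm at least $\frac23-\frac1{10}>\frac12$. Fix secret labels for which this holds on average over $V$.

\emph{Dependence on $V$.} The modified first run does not depend on $V$. Each query of the third run has degree at most one in $\overline V$.

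In the second run, the label $b_T$ is never among those revealed earlier. So the only input sent to label $b_1$ is $(0,0)$. Including its control qubit, a modified forward query therefore has the form
\[
Q+\ket1\bra1\otimes\frac{(\ket\Phi+\ket Z)\ket{b_1}}{\sqrt2}\bra{0,0}.
\]
Here $Q$ is a contraction that does not depend on $V$. It vanishes on $\ket1\ket{0,0}$, and its range is orthogonal to $\ket1\otimes\mathcal K\otimes\ket{b_1}$. Replace this query by
\[
\ip Zu\,Q+\ket1\bra1\otimes\frac{(\ip Zu\ket\Phi+\ket u)\ket{b_1}}{\sqrt2}\bra{0,0}.
\]
This operator is linear in $u$, has degree at most one in $\overline V$, and equals the previous one at $u=Z$. For a unit vector $u$ it is a contraction, because its two terms are contractions with orthogonal supports and orthogonal ranges.

Let $f_y(u,V)$ be the component of the resulting final vector with outcome $y$, and let $\hat Z_y$ be the corresponding output. If the number of forward queries is odd, multiply $f_y$ by one more factor $\ip Zu$. Properties (a), (b) and (c) follow.
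\end{proof}

\subsection{Lower bound for reflection-free algorithms}
It remains to deal with the substitution $u=Z$, which brings back dependence on $V$. We dominate it by an average over nearby $u$, with a weight that is the squared modulus of a polynomial in $\overline V$. This costs only a factor $4^D$, whatever the number of queries.

\begin{proposition}\label{prop:free}
There are $c,\eta_0>0$ with the following property. If $\eta\le\eta_0$, $s\ge4000\,kT^3$, and a reflection-free algorithm with $T\ge1$ queries recovers $Z$ to accuracy $\eta$, then
\[
T\ge c\min\Big\{\frac{D^{3/2}}\eta,\frac D{\eta^2}\Big\}.
\]
\end{proposition}
\begin{proof}
Take $n$ and $f_y$ from Lemma~\ref{lem:hide}. Put $N_j=\binom{j+D-1}{D-1}$, and let $du$ be the uniform probability measure on unit vectors. The operator $N_j\int(\ket u\bra u)^{\otimes j}du$ is the projector onto the symmetric subspace. Since $f_y$ is homogeneous in $u$ and $n$ is even, this gives
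\[
f_y(Z,V)=N_n\int\ip uZ^nf_y(u,V)\,du,\qquad\int|\ip uZ|^n\,du=\frac1{N_{n/2}}.
\]
With $Z=Ve_1$, define
\[
q_y(V)=N_{n/2}\int\nrm{\ip Zu^{n/2}f_y(u,V)}^2du .
\]
We have $N_n/N_{n/2}=\prod_{i=1}^{D-1}\frac{n+i}{n/2+i}\le2^D$. So Cauchy--Schwarz and property (b) give
\[
\nrm{f_y(Z,V)}^2\le4^Dq_y(V),\qquad\sum_yq_y(V)\le1 .
\]

For fixed $u$, each coordinate of $\ip Zu^{n/2}f_y(u,V)$ is a polynomial in $\overline V$ of degree at most $3T$. Applying Lemma~\ref{lem:poly} to these coordinates and integrating over $u$ yields
\[
\E[q_y(V)\mid Ve_1=Z]\le C^D\Big(1+\frac TD\Big)^D\Big(1+\frac T{D^2}\Big)^{D-1}\E q_y(V).
\]
Insert these bounds into property (c), apply Lemma~\ref{lem:ball} to each $\hat Z_y$, and sum over $y$. We obtain
\begin{equation}\label{eq:final}
\frac12\le C^D\cdot\eta\Big(1+\frac TD\Big)\cdot\Big[\eta^2\Big(1+\frac TD\Big)\Big(1+\frac T{D^2}\Big)\Big]^{D-1}.
\end{equation}

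Suppose that $\eta\le c\le1$ and $T\le c\min\{D^{3/2}/\eta,D/\eta^2\}$. Then $\eta(1+T/D)\le2c\sqrt D\le2^Dc$. The expression in square brackets is at most
\[
\eta^2+\frac{2\eta^2T}D+\frac{\eta^2T^2}{D^3}\le4c .
\]
So the right-hand side of~\eqref{eq:final} is at most $(8Cc)^D$. For small enough $c$ this is a contradiction.
\end{proof}

\begin{theorem}\label{thm:lower}
There are constants $c,\eps_0>0$ such that the following holds for $0<\eps\le\eps_0$ and algorithms with success probability at least $2/3$.
\begin{enumerate}
\item[(i)] Let $d\ge2$ and $1\le r\le d$. If $s\ge r+1$, estimating states of rank at most $r$ to trace-norm error $\eps$ takes at least $c\,dr/\eps$ queries. If $s\ge(d/\eps)^7$, reflection-free algorithms need at least $c\min\{(dr)^{3/2}/\eps,\,dr/\eps^2\}$ queries.
\item[(ii)] For $m\ge2$ there are $m$ observables of norm at most $1$, in some dimension $d\le m$, with the following property. If $s\ge2$, estimating all their expectation values to additive error $\eps$ takes at least $c\min\{\sqrt m/\eps,1/\eps^2\}$ queries. If $s\ge(d/\eps)^7$, reflection-free algorithms need at least $c\min\{m/\eps,1/\eps^2\}$ queries.
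\end{enumerate}
\end{theorem}
\begin{proof}
Let $\eta_0$ be small enough for both propositions.

For (i), take $k=\min\{r,\lfloor d/2\rfloor\}$, so that $D\ge dr/6$. Taking a block of a matrix does not increase its trace norm. So an $\eps$-estimate of $\rho_Z$ recovers $Z$ to accuracy $2\eps$, and Proposition~\ref{prop:any} gives the first bound. In particular $T\ge1$. For the second bound we may assume $T\le dr/(16\eps^2)$. Then $4000kT^3\le(d/\eps)^7$, and Proposition~\ref{prop:free} applies.

For (ii), take $k=1$, $D=\min\{\lfloor m/2\rfloor,\lfloor\eta_0^2/(2\eps^2)\rfloor\}$ and $d=D+1$. For $1\le j\le D$, use the observables $\ket j\bra0+\ket0\bra j$ and $i\ket j\bra0-i\ket0\bra j$, and pad the list with zeros. Their expectation values are the real and imaginary parts of $Z_j$. Estimating them recovers $Z$ to accuracy $\eta=\eps\sqrt{2D}\le\eta_0$.

Proposition~\ref{prop:any} gives $T=\Omega(\sqrt D/\eps)$. For a reflection-free algorithm we may assume $T\le1/(16\eps^2)$, and Proposition~\ref{prop:free} then gives $T=\Omega(\min\{D/\eps,1/\eps^2\})$. Substituting the value of $D$ proves both claims.
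\end{proof}

The unrestricted bound in (ii) is due to van Apeldoorn~\cite{vA}. Theorem~\ref{thm:twotomo} and the $O(dr/\eps^2)$-copy algorithm of~\cite{OW} show that the reflection-free bound in (i) is tight.

\section{Open problems}

\paragraph{Gate complexity.}
The measurement in Lemma~\ref{lem:coarse} comes from a minimax argument. Can Theorem~\ref{thm:three} be implemented, for block-encoded observables, with polynomially many gates and polylogarithmic total circuit depth?

\paragraph{Small purifying registers.}
The proof of Lemma~\ref{lem:hide} uses $O(\log T)$ additional qubits to hide the unitary. We do not know whether the pattern $U,U^\dagger,U$ is still necessary when the purifying register has the smallest possible dimension $r$.

\paragraph{Fidelity.}
Estimating a mixed state in Bures distance requires detecting small eigenvalues. By the parallel search bound~\cite{Zalka}, constant depth cannot give $1/\eps$ scaling for this task. What is the exact tradeoff between layers and queries?

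\begin{thebibliography}{99}\small
\bibitem{AGK} A. Ambainis, A. Gily\'en, M. Kokainis. Tight bounds for hybrid quantum-classical query algorithms. arXiv:2610.06803, 2026.
\bibitem{vA} J. van Apeldoorn. Quantum probability oracles \& multidimensional amplitude estimation. TQC 2021.
\bibitem{vACGN} J. van Apeldoorn, A. Cornelissen, A. Gily\'en, G. Nannicini. Quantum tomography using state-preparation unitaries. arXiv:2207.08800, 2022.
\bibitem{BK} H. Barnum, E. Knill. Reversing quantum dynamics with near-optimal quantum and classical fidelity. J. Math. Phys. 43, 2002.
\bibitem{BBBV} C. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. SIAM J. Comput. 26, 1997.
\bibitem{BHMT} G. Brassard, P. H{\o}yer, M. Mosca, A. Tapp. Quantum amplitude amplification and estimation. Contemp. Math. 305, 2002.
\bibitem{Chen} K. Chen. Inverse-free quantum state estimation with Heisenberg scaling. arXiv:2510.25750, 2025.
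\bibitem{DBS} E. Davis, G. Bentsen, M. Schleier-Smith. Approaching the Heisenberg limit without single-particle detection. Phys. Rev. Lett. 116, 2016.
\bibitem{FH} W. Fulton, J. Harris. \emph{Representation Theory: A First Course}. Springer, 1991.
\bibitem{GKLPZ} T. Giurgica-Tiron, I. Kerenidis, F. Labib, A. Prakash, W. Zeng. Low depth algorithms for quantum amplitude estimation. Quantum 6, 2022.
\bibitem{Goldin} E. Goldin. On random purifications of isometries and channels. arXiv:2611.04573, 2026.
\bibitem{GPSTW} S. Grewal, A. Pelecanos, J. Spilecki, E. Tang, J. Wright. Pretty good shadow tomography. arXiv:2610.06781, 2026.
\bibitem{HLY} E. He, Z. Li, Y. Yang. Query-optimal unitary channel tomography in diamond distance with parallel access. arXiv:2609.38145, 2026.
\bibitem{Huggins} W. Huggins, K. Wan, J. McClean, T. O'Brien, N. Wiebe, R. Babbush. Nearly optimal quantum algorithm for estimating multiple expectation values. arXiv:2111.09283, 2021.
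\bibitem{Jordan} S. Jordan. Fast quantum algorithm for numerical gradient estimation. Phys. Rev. Lett. 95, 2005.
\bibitem{KLY} S. Kimmel, G. H. Low, T. Yoder. Robust calibration of a universal single-qubit gate set via robust phase estimation. Phys. Rev. A 92, 2015.
\bibitem{KM} V. Koltchinskii, S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. Int. Math. Res. Not., 2015.
\bibitem{KO} R. Kothari, R. O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. SODA 2023.
\bibitem{MLMW} H. Mishra, L. Lami, P. Mandayam, M. Wilde. Pretty good measurement for bosonic Gaussian ensembles. Preprint, 2023.
\bibitem{NW} A. Nayak, F. Wu. The quantum query complexity of approximating the median and related statistics. STOC 1999.
\bibitem{OW} R. O'Donnell, J. Wright. Efficient quantum tomography. STOC 2016.
\bibitem{OWY} K. Oshio, K. Wada, N. Yamamoto. Near-Heisenberg-limited parallel amplitude estimation with logarithmic depth circuit. arXiv:2508.06121, 2025.
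\bibitem{Pisier} G. Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.
\bibitem{TW} E. Tang, J. Wright. Amplitude amplification and estimation require inverses. arXiv:2507.23787, 2025.
\bibitem{Tropp} J. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn. 8, 2015.
\bibitem{Vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{WK} N. Wiebe, V. Kliuchnikov. Floating point representations in quantum circuit synthesis. New J. Phys. 15, 2013.
\bibitem{Zalka} C. Zalka. Grover's quantum searching algorithm is optimal. Phys. Rev. A 60, 1999.
\end{thebibliography}

\end{document}
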